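# Subtree distances and the approximability of edge-disjoint S-paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix a nonnegative integral weight μ on the pairs of a terminal set S. Given an undirected graph with nonnegative integral edge-costs, the problem μ-CEDP asks for edge-disjoint S-paths maximizing total weight minus total cost. Hirai and Pap proved that it is polynomially solvable if μ is the distance between balls in a tree, and NP-hard otherwise.

We extend this classification to approximation. If the fixed weight μ is the distance between *arbitrary subtrees* of a tree, then μ-CEDP has a deterministic polynomial-time approximation scheme. For every other μ there is no such scheme unless P = NP, even with zero costs. In the latter case, for every ε > 0, the problem with costs for some fixed multiple of μ is NP-hard to approximate within 2 − ε.

## 1 Introduction

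Consider an undirected graph G = (V, E) with a set S ⊆ V of *terminals*, a weight $\mu:\binom S2\to\mathbf Z_+$, and an edge-cost $a:E\to\mathbf Z_+$. An *S-path* P joins two different terminals $s_P,t_P$. We study the problem

$$\mu\text{-CEDP:}\quad\text{maximize }\sum_{P\in\mathcal P}\bigl(\mu(s_P,t_P)-a(P)\bigr)\ \text{ over families }\mathcal P\text{ of edge-disjoint }S\text{-paths.}$$

Its optimum is val(μ; G, a), and the case a = 0 is called μ-EDP. Throughout, μ is fixed and (G, a) is the input.

Mader [12] found a min-max formula for μ = 1 and a = 0. Karzanov [9] treated uniform weights with costs. Hirai and Pap [6] obtained a min-max formula and a polynomial algorithm for all tree metrics. They deduced that μ-CEDP is polynomially solvable for *truncated tree metrics*, the distances between balls in a tree. They also proved that μ-EDP is NP-hard for every other weight.

Other exact results stay within this class of weights. They include Pap's announced node-disjoint version [13], Yamaguchi's reduction [17] to weighted linear matroid parity [7], and the blossom algorithm of Iwata and Yokoi [8]. Outside the class, Hirai and Pap proposed replacing μ by a nearby tractable weight. This loses a factor given by the distortion.

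We determine the weights for which the loss can be made arbitrarily small. Following Hirai [4], call μ a *subtree distance* if some weighted tree has subtrees $R_s$ (s ∈ S) such that μ(s, t) is the distance between $R_s$ and $R_t$.

**Theorem 1.1.** *Fix an integer-valued subtree distance μ and ε > 0. There is a deterministic polynomial-time algorithm that, given G and $a:E\to\mathbf Z_+$, finds edge-disjoint S-paths of value at least (1 − ε) val(μ; G, a). For a = 0 its running time is $f(\mu,\varepsilon)(|V|+|E|)^{O(1)}$, with an absolute exponent.*

For example, place t, u, v at the leaves of a star with three unit edges, and let $R_s$ be the path from u to v. The resulting μ-EDP is NP-hard by [6], and Theorem 1.1 applies to it.

**Classification of terminal weights.** The class in Theorem 1.1 cannot be enlarged unless P = NP.

**Theorem 1.2.** *If μ is not a subtree distance, then there is ε > 0 such that μ-EDP is NP-hard to approximate within 1 + ε.*

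For the two-commodity weight, hardness of this kind is attributed to Rajagopalan [14], and we claim no novelty for that case. Together with [6], the two theorems give a trichotomy.

**Corollary 1.3.** *Assume P ≠ NP and fix μ. The following holds for both μ-EDP and μ-CEDP.*

1. *If μ is a truncated tree metric, the problem is polynomially solvable.*
2. *If μ is any other subtree distance, the problem is NP-hard and has a polynomial-time approximation scheme.*
3. *Otherwise the problem has no such scheme.*

**The size of the gap.** A *k-cross* of μ consists of distinct terminals $s_1,t_1,\dots,s_k,t_k$ and a positive rational function p on them with the following property. Any two of these terminals satisfy p(x) + p(y) ≥ μ(x, y), with equality exactly for the pairs $\{s_i,t_i\}$. Every weight in case 3 has a 2-cross (Lemma 3.2).

**Theorem 1.4.** *Suppose that μ has a k-cross, where k ≥ 2. For every ε > 0 there is a positive integer L such that (Lμ)-CEDP is NP-hard to approximate within k − ε.*

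This is tight for the k-commodity weight and for every non-tree metric on four terminals (Section 6.1). Hirai and Pap [6, Section 6.3] ask whether the ratio 2 can be beaten for two commodities. Theorem 1.4 gives a negative answer, unless P = NP, when costs and scaling of the weight are allowed. Their cost-free question remains open.

**Organization.** Section 2 explains the idea behind Theorem 1.1, and Section 3 collects tools. Section 4 proves an approximate min-max relation. Section 5 completes the proofs of the three theorems.

**Notation.** Nodes outside S are *inner*. A *terminal edge* has an end in S. The set of edges leaving X is δX. We write $f(U)=\sum_{e\in U}f(e)$ and $f^+=\max(f,0)$. A *trail* is a walk without repeated edges. Parallel edges are allowed.

## 2 High-level idea for the proof of Theorem 1.1

We maintain a dual solution consisting of locations of the nodes in the tree, as in [6], and nested odd sets called blossoms. These are a variant of Karzanov's inner fragments [9]. In the manner of Edmonds [1], one matching computation either improves the dual value τ or produces paths attaining it. Each node of a blossom can be reached from two different directions of the tree. Blossoms play a similar role in [8].

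The difficulty specific to subtrees is that a node located in $R_s$ may be adjacent to s. A path can then stop there and evade the parity argument. Whether it gains anything depends on where it came from, which is a disjoint paths question.

We therefore omit such edges from the parity count. If a blossom has at most c counted boundary edges, we decide the disjoint paths question exactly, and stop enlarging the blossom when the answer is positive. For the other blossoms we ignore the question. Each of them causes an error of at most one and contributes at least c to τ. The relative error is thus at most 1/c. This last estimate parallels the familiar omission of large odd sets in approximate matching.

## 3 Preliminaries

### 3.1 Subtree distances

**Theorem 3.1** (Hirai [4]; see [6, Theorem 5.6]). *A weight μ is not a subtree distance if and only if there are distinct s, t, u, v with μ(s, t), μ(u, v) > 0 such that μ(s, t) + μ(u, v) exceeds the weights of the other two perfect matchings on {s, t, u, v}, and exceeds half the weight of each triangle on this set.*

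**Lemma 3.2.** *A weight that is not a subtree distance has a 2-cross.*

*Proof.* The extreme fractional matchings of $K_4$ are the matchings and the triangles with coefficients 1/2. So, for the quadruple in Theorem 3.1, {st, uv} is the unique maximum-weight fractional matching. A strictly complementary rational dual solution p is positive at all four nodes, and is tight exactly on st and uv. ∎

### 3.2 Matchings and disjoint paths

A graph is *factor-critical* if deleting any one vertex leaves a graph with a perfect matching. We use the following part of the Gallai–Edmonds theorem [10]. A graph of even order without a perfect matching has a vertex set A′ whose deletion leaves at least |A′| + 2 factor-critical components. Such a set can be found in polynomial time.

**Lemma 3.3.** *Let some vertices of a graph H be declared optional. In polynomial time one can find either a matching covering all non-optional vertices, or a vertex set A and more than |A| factor-critical components of H − A without optional vertices.*

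*Proof.* Add a clique Ω of |V(H)| new vertices, joined to all optional vertices. A perfect matching of the new graph gives the first outcome. Otherwise take A′ as above. By counting components, Ω ⊄ A′. Hence the vertices of Ω and the optional vertices that survive the deletion lie in one component. Discard it and put A = A′ ∩ V(H). ∎

**Theorem 3.4** (Robertson–Seymour [16]). *Given k pairs of nodes in an undirected graph, one can find edge-disjoint paths joining them, or decide that none exist, in time $f(k)(|V|+|E|)^{O(1)}$.*

### 3.3 Walks in a tree

Consider a walk in a tree with unit edges. Each of its two *ends* is its first or last vertex, or a specified subtree containing that vertex. Its *span* is the distance between its ends. Its *detour* is its length minus its span, a nonnegative integer. A walk is *straight* if it never traverses an edge twice in succession.

We use two elementary facts.

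- **(T1)** If some subwalks of W share no step, their detours sum to at most the detour of W. Here a subwalk may have a subtree as an end only when that is the corresponding end of W. This follows from the triangle inequality.
- **(T2)** A straight walk is a path. If its first step leaves a subtree R and its last step enters a subtree R′, its length is the distance between R and R′.

## 4 Approximate min-max theorem

Let μ ≠ 0 be a subtree distance, let M = max μ, and fix a positive integer c.

Delete all loops. Rename each terminal s as an inner node s′, and attach a new terminal s to s′ by deg(s′) parallel edges of cost zero. The optimum is unchanged, and now no S-path has a terminal in its interior. Put m = |E|.

The edge-lengths of a tree realizing μ solve a rational linear system, so they may be taken rational. Scale and subdivide this tree. For an even integer K with $2cm\le K=O_\mu(cm)$, we obtain a tree Γ with unit edges and subtrees $R_s$ such that

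$$d_\Gamma(R_s,R_t)=K\mu(s,t),\qquad \operatorname{diam}\Gamma\le K\Lambda .$$

Here the integer Λ depends only on μ. We put μ(s, s) = 0 and use the positive even costs b(e) = Ka(e) + 2.

### 4.1 States

A *location* ρ assigns a vertex of Γ to each inner node. Put $\rho(s)=R_s$ for s ∈ S. The *image* of an edge e = xy is the shortest path between ρ(x) and ρ(y), and d(e) is its length. If x is inner and d(e) > 0, the first edge of the image from ρ(x) is the *direction* of e at x. The image of a trail is the concatenation of the images of its edges.

A *blossom forest* is a rooted forest whose members, called *blossoms*, are nonempty sets of inner nodes. The roots are pairwise disjoint. The children of X are pairwise disjoint subsets of X. A child may have the same nodes as its parent, and still counts as a different blossom. We write Y ≼ X if Y is X or a descendant of X.

For each blossom X, the cut δX is partitioned into three *types* $F_X,N_X,Z_X$. The edges of $Z_X$ are called *dormant*. They are terminal edges, while $N_X$ contains no terminal edge. An edge leaving both X and a child of X has the same type in both. Define

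$$w(e)=d(e)-b(e)-|\{X:e\in F_X\}|+|\{X:e\in N_X\}|,$$

$$\tau=w^+(E)+\sum_X(|F_X|-1).$$

Fix a vertex o of Γ. The *parity* of an inner node x is that of $d_\Gamma(o,\rho(x))$ plus the number of blossoms containing x.

A *state* is a location and a blossom forest satisfying four conditions. The terms in the last two are defined below.

- **(I1)** No edge has type F in one blossom and type N in another. For every X we have w ≥ 0 on $F_X$, w ≤ 0 on $N_X$, and w < 0 on $Z_X$.
- **(I2)** The nodes of each blossom have the same parity.
- **(I3)** Every blossom is critical.
- **(I4)** Every absorbing blossom is a root.

**Stubs and routings.** By (I1), an edge e having type F in some blossom satisfies

$$d(e)\ge 2+|\{Y:e\in F_Y\}|.\tag{4.1}$$

For $e\in F_X$ put $h_X(e)=|\{Y\preccurlyeq X:e\in F_Y\}|$. The *stub* of e at X consists of the first $h_X(e)$ steps of its image, starting from the end in X. The *extended stub* has one more step.

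Let $E_X$ consist of $Z_X$ and the edges with both ends in X. A *routing* in X is a family $\mathcal Q$ of edge-disjoint trails, each with its two end edges in δX and its intermediate nodes in X. We denote its edge set by U.

The *X-image* of such a trail Q is obtained from its image as follows.

- An end edge in $F_X$ is cut down to its stub.
- An end edge in $N_X$ is omitted.
- A dormant end edge xs is kept, and this end of the walk is taken to be $R_s$.

Let $\operatorname{span}_X(Q)$ and $\operatorname{det}_X(Q)$ be the span and the detour of the X-image. Put

$$\operatorname{def}_Y(U)=|F_Y\setminus U|+|N_Y\cap U|,\qquad \tau_X=w^+(E_X)+\sum_{Y\preccurlyeq X}(|F_Y|-1),$$

$$\operatorname{loss}_X(\mathcal Q)=w^+(E_X)-w(U\cap E_X)+\sum_{Y\preccurlyeq X}(\operatorname{def}_Y(U)-1)+\sum_{Q\in\mathcal Q}\operatorname{det}_X(Q).$$

Each edge of $E_X$ contributes a nonnegative amount to $w^+(E_X)-w(U\cap E_X)$. If $U\cap N_X=\emptyset$, then

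$$\operatorname{loss}_X(\mathcal Q)=\tau_X-\sum_Q\operatorname{span}_X(Q)+b(U\cap E_X).\tag{4.2}$$

Indeed, the X-images have total length $d(U\cap E_X)+h_X(U\cap F_X)$. By the definition of w, this equals

$$(b+w)(U\cap E_X)+\sum_{Y\preccurlyeq X}\bigl(|F_Y|-\operatorname{def}_Y(U)\bigr),$$

and (4.2) follows by substitution.

Now let $\mathcal P$ be a family of edge-disjoint trails with terminal ends and inner intermediate nodes. Define $\operatorname{loss}(\mathcal P)$ in the same way, using all edges, all blossoms, and full images with ends $R_{s_P},R_{t_P}$. The same calculation gives

$$\operatorname{loss}(\mathcal P)=\tau-K\sum_P\mu(s_P,t_P)+b(U).\tag{4.3}$$

**Critical blossoms.** An *opening* of X is an edge $e\in F_X$, or a pair (x, γ) where x ∈ X and γ is an edge of Γ at ρ(x). A routing for the opening (x, γ) has one additional trail, the *tail*. It enters X by an edge of $F_X$, stays in X, and ends at x.

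The blossom X is *critical* if every opening has a routing with the following properties.

- **(C1)** U ∩ δX is $F_X-e$ for the opening e, and $F_X$ for the opening (x, γ).
- **(C2)** U contains every edge of $E_X$ with w > 0, and none with w < 0.
- **(C3)** All X-images are straight, and the last step of the tail's image is not along γ.
- **(C4)** $\operatorname{def}_Y(U)=1$ for all Y ≼ X, except that $\operatorname{def}_Y(U)=0$ if the opening is (x, γ) and x ∈ Y.

Counting ends of trails shows that $|F_X|$ is then odd. In particular, τ ≥ 0 in every state.

**Absorbing blossoms.** Call X *small* if $|F_X|\le c$, and *large* otherwise. It is *absorbing* if it is small and has a *witness*, that is, a routing with $\operatorname{def}_X(U)=0$ such that:

- **(W1)** replacing the stubs by extended stubs changes the detour of no trail;
- **(W2)** a(Q) ≤ M for every trail Q;
- **(W3)** $\sum_Q\operatorname{span}_X(Q)-Ka(U\cap E_X)\ge\tau_X$.

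The goal of this section is the following.

**Theorem 4.1.** *Every state satisfies*

$$K\operatorname{val}(\mu;G,a)-2m\le(1+1/c)\,\tau.\tag{4.4}$$

*Moreover, from any state one can construct either edge-disjoint S-paths of value at least τ/K, or a state with smaller τ.*

### 4.2 The upper bound

Take an optimal family $\mathcal P$ in which every path has positive value, and hence cost at most M. Let U be its edge set. The passages of its paths through a blossom X form a routing $\mathcal Q_X$ satisfying (W2). Write $\lambda(X)=\operatorname{loss}_X(\mathcal Q_X)$, and let n(X) be the number of large proper descendants of X.

**Lemma 4.2.** *λ(X) ≥ −n(X) for every blossom X.*

*Proof.* For the children Y of X, the sets $E_Y$ are disjoint subsets of $E_X$. The Y-images are subwalks of the X-images, and they share no step by (4.1). Thus (T1) gives

$$\lambda(X)\ge\operatorname{def}_X(U)-1+\sum_{Y\text{ child of }X}\lambda(Y).\tag{4.5}$$

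We use induction from the leaves. If $\operatorname{def}_X(U)\ge1$, or if X has a large child, then (4.5) suffices. So assume that $\operatorname{def}_X(U)=0$ and that all children are small. We must gain one unit.

Since |U ∩ δX| is even and $|F_X|$ is odd, $|U\cap Z_X|$ is odd. Suppose an edge of $U\cap Z_X$ has its inner end in no child. Then it contributes −w(e) ≥ 1 to λ(X), and this amount was dropped in (4.5).

Otherwise $|U\cap Z_Y|$ is odd for some child Y. Then $|U\cap(F_Y\cup N_Y)|$ is odd, so $\operatorname{def}_Y(U)$ is even. If it is at least 2, then (4.5) applied to Y gives λ(Y) ≥ 1 − n(Y), as needed.

Finally let $\operatorname{def}_Y(U)=0$. By (I4), $\mathcal Q_Y$ is not a witness. If it violates (W3), then λ(Y) ≥ 1 by (4.2) and b ≥ Ka. If it violates (W1), use the extended stubs of Y when deriving (4.5). They lie within the X-images, and by (4.1) the subwalks still share no step. The total detour rises by at least one. ∎

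The argument for (4.5), applied to the roots, gives $\operatorname{loss}(\mathcal P)\ge\sum_{X\text{ root}}\lambda(X)$. Every large blossom contributes at least c to τ, so there are at most τ/c of them. Hence $\operatorname{loss}(\mathcal P)\ge-\tau/c$. Now (4.3) and b(U) ≤ Ka(U) + 2m give (4.4).

### 4.3 From a matching to paths

An inner node in no blossom is *free*. An edge is *outer* if no root contains both its ends. It is *active* if it is outer and w(e) ≥ 0. Since b ≥ 2, an active edge with d(e) = 0 has type N in some root.

We build an auxiliary graph H. Each root X has a vertex $v_X$, its *centre*. Each end x of an active edge e has a *port* $e_x$. If x lies in a root X with $e\in F_X$, then $e_x=v_X$. Otherwise $e_x$ is a new vertex. The edges of H are:

- a *link* $e_xe_y$ for every active e = xy with w(e) = 0;
- an edge $v_Xe_x$ for every root X and active $e\in N_X$ with end x ∈ X;
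- a *turn* $e_xf_x$ for any two active edges at a free node x, unless both have positive length d and the same direction at x.

The optional vertices are the ports at terminals and the centres of absorbing roots.

**Lemma 4.3.** *A matching J of H covering all non-optional vertices yields edge-disjoint S-paths of value at least τ/K.*

*Proof.* Call an active edge *chosen* unless its link belongs to J. At a free node, the turns in J pair up the chosen edges. At a root X there are three cases.

1. The centre is covered by the link of $e\in F_X$. The chosen edges of δX are $F_X-e$. Insert the routing for the opening e.
2. The centre is matched to $e_x$, where $e\in N_X$. The chosen edges of δX are $F_X+e$. Insert the routing for an opening (x, γ), and continue its tail along e.
3. The centre is uncovered. Then X is absorbing, and the chosen edges of δX are $F_X$. Insert a witness.

We specify γ in case 2. If d(e) > 0, let γ be the direction of e at x. If d(e) = 0, the other end of e is free, or e has type N there too. So the tail is followed, after at most two edges of length zero, by a chosen edge of positive length or by the tail of another root. In the first case let γ be the direction of that edge at the free node. In the second case choose one of the two openings arbitrarily, and let the other forbid the last step of the resulting tail.

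In case 3, replace each X-image by the shortest path between its ends. By (W1), this path stays shortest when the extension steps of its stubs are added. By (4.1), these steps lie in no stub of another root.

After these replacements, each assembled trail containing a chosen edge has a straight image. This follows from the definition of turns, from (C3), and from the choice of γ. The image has positive length, since every chosen edge of length zero continues a tail. Hence the pieces never close up into a cycle, and we obtain a family $\mathcal P$ of trails with terminal ends.

The modified image of such a trail starts by leaving $R_{s_P}$ and finishes by entering $R_{t_P}$. For a terminal edge with w ≥ 0 this holds because d(e) ≥ 2. Any other terminal edge in use is a dormant edge of a witness, where it follows from (W1). By (T2), the modified image has detour zero. The same is clear for a witness trail with two dormant ends.

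Thus all detour comes from the witnesses. By (C2), (C4) and the definition of chosen edges, all other terms of the loss also vanish outside case 3. By (4.2) and (W3),

$$\operatorname{loss}(\mathcal P)=\sum_{X\text{ in case 3}}\operatorname{loss}_X(\text{witness of }X)\le2|U|.$$

Now (4.3) gives $K\sum_P(\mu(s_P,t_P)-a(P))\ge\tau$. Discard the trails with equal ends and shorten the others to paths. ∎

### 4.4 Dual descent

Suppose H has no matching as in Lemma 4.3. We construct a state with smaller τ.

Since b is even, for an outer edge e between inner nodes, w(e) is congruent modulo 2 to the sum of their parities. Give each vertex of H the parity of its node or root, using (I2). Give a port at a terminal the parity of the other end of its edge. Then no edge of H joins different parities.

Apply Lemma 3.3 to a parity class with no suitable matching. We obtain a set A and more than |A| components, all within this class. Call these components *clusters*, and their vertices *original*.

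**1: Preparing the clusters.** A cluster C *captures* a root X, and all its nodes, if $v_X\in C$. It captures a free node x if it contains a port $e_x$ with d(e) = 0, or two ports at x with different directions. In either case:

(4.6) Every port at a node captured by C lies in C or is adjacent to an original vertex of C.

So no port at that node lies in another cluster.

In a factor-critical graph with more than one vertex, every vertex has at least two neighbours. A port other than a centre has at most one link. Hence, in a cluster with more than one vertex, every port sits at a node captured by the cluster, and every port of type N has its link inside the cluster.

Each cluster is therefore of one of two kinds. It is *full* if all its vertices sit at nodes or roots that it captures. Otherwise it is *bare*: it is a single port, not a centre, at an uncaptured node.

Apply the following rules for as long as possible.

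- **(R1)** If v ∈ A has neighbours in at most one cluster, remove v from A and discard that cluster, if there is one.
- **(R2)** Suppose $v=e_x\in A$, where x is captured by C, and the link of e joins v to a full cluster C′ ≠ C. Remove v from A. Replace C and C′ by the full cluster C ∪ C′ ∪ {v}, which captures what they captured.

When no rule applies, the following hold.

- **(B1)** The clusters are components of H − A without optional vertices, and there are more than |A| of them. For every original u in a cluster C, the graph C − u has a perfect matching.
- **(B2)** If e = xy is active, x is captured, and $e_x\in A$, then $\{e_y\}$ is a bare cluster.
- **(B3)** If e = xy is active and $e_x$ lies in a full cluster C that does not capture y, then e has type N in no blossom.

For (B1), only (R2) needs comment. By (4.6), all neighbours of v lie in C ∪ C′ ∪ A, and v has an original neighbour in C. Its neighbour in C′ is also original, because a vertex added by (R2) has its link partner outside A. We can therefore match v into whichever of C and C′ does not contain u.

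For (B2), note that $e_x$ is not a centre. Since (R1) does not apply, it has a neighbour in a cluster that does not capture x. By (4.6), this is its link partner $e_y$. That cluster is bare, since (R2) does not apply.

For (B3), a port of type N in C has its link inside C, whether it is original or was added by (R2). So e does not have type N at x. Suppose $e\in N_Y$ for a root Y containing y. Then w(e) = 0 and $e_y\in A$. Since (R1) does not apply, the other neighbour $v_Y$ of $e_y$ lies in a cluster. By (B2), $\{e_x\}$ is bare, a contradiction.

By (4.6) and (B2), an active edge with both ends captured by C has both its ports in C.

**2: The update.** Make three changes simultaneously.

- If a free node x carries bare clusters, their edges have the same direction at x, since otherwise a turn would join them. Move ρ(x) one step in this direction.
- Delete every root X with $v_X\in A$. Its children become roots.
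- For each full cluster C, create a blossom X consisting of the nodes captured by C. Its children are the captured roots. Let $F_X$ consist of the active edges of δX whose port at X lies in C. The other terminal edges of δX form $Z_X$, and the remaining edges form $N_X$.

The types of a new blossom agree with those of its children, by (B3). Its dormant edges have w < 0, by (B2) and because clusters contain no port at a terminal.

No edge now has both types F and N. Indeed, an edge receiving type F has no old type N, by (B3). If an active edge receives type N, its other port is a bare cluster by (B2), so it has neither an old nor a new type F.

**3: The value decreases.** Let w′ be the updated w. Put σ(v) = 1 on A, σ(v) = −1 on the clusters, and σ(v) = 0 elsewhere.

An edge with both ends in one old root or one new blossom keeps its value of w. For any other edge, each end changes w by at most one. Only inner ends of the selected parity cause a change, so at most one end does when w(e) is odd. Consequently w(e) < 0 implies w′(e) ≤ 0.

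Let E′ be the set of active edges that do not have both ends in one new blossom. For e = xy ∈ E′ we claim

$$w'(e)\le w(e)+\sigma(e_x)+\sigma(e_y).\tag{4.7}$$

We check that the change caused by the end x is at most $\sigma(e_x)$.

- Suppose x moves. If it moves in the direction of e, the change is −1. (When both ends move, d(e) ≥ b(e) ≥ 2, so two such decreases add up.) Otherwise the change is at most 1, and a turn joins $e_x$ to a bare cluster, so $e_x\in A$.
- Suppose x lies in a new blossom. For type F the change is −1. For type N it is 1, and $e_x\in A$ by (4.6).
- Suppose x lies in a deleted root X. For type F the change is 1, and $e_x=v_X\in A$. For type N it is −1.
- In all other cases the change is zero, and $e_x$ lies in no cluster. Here we use that a bare port of type N forces the adjacent centre into A.

The right side of (4.7) is nonnegative. This is clear if w(e) ≥ 2. If w(e) = 1, at most one port lies in a cluster, because the ends have different parities or one is a terminal. If w(e) = 0 and one port lies in a cluster, the link forces the other into A, since e ∈ E′. So $w^+(e)$ increases by at most $\sigma(e_x)+\sigma(e_y)$.

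Sum these bounds over E′, and add the change in $\sum_X(|F_X|-1)$. A vertex of A that is not a centre contributes at most 1. A centre $v_X\in A$ contributes at most $|F_X|-(|F_X|-1)=1$. A bare cluster contributes −1. A full cluster with new blossom X contributes $-|F_X|+(|F_X|-1)=-1$. By (B1), τ decreases.

**4: New blossoms are critical.** Let X come from the cluster C. For each opening we select an original vertex u ∈ C.

- For $e\in F_X$, let u be its port at X. It is original, since a port added by (R2) belongs to an edge inside X. If $u=v_Y$, prescribe the opening e for Y.
- For (x, γ) with x in a child Y, let $u=v_Y$ and prescribe the same opening for Y.
- For (x, γ) with x in no child, let $u=f_x$ be an original port such that d(f) = 0 or the direction of f at x is not γ. It exists by the definition of capture.

Take a perfect matching J of C − u. Choose the active edges that have a port in C and no link in J, except for e in the first case. Assemble trails inside X as in Lemma 4.3, using the prescribed opening if u is a centre. Every other centre of C is covered, so no witness is used.

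In the third case, f is left unpaired at x and becomes the last edge of the tail. If d(f) = 0, then f has type N in a root, which is a child of X by (B3). We let the opening of this child forbid γ.

As in Lemma 4.3, all images are straight and no cycle arises. This gives (C3). Properties (C1) and (C2) follow from the choice of edges and the same properties of the children. Property (C4) is also inherited. Indeed, when the tail of a child is continued from y along an edge of type N, the defect rises from 0 to 1 in exactly the old blossoms containing y.

This argument used the location before the update. For $e\in F_X$, however, (B3) gives $d(e)\ge h_X(e)+1$ before the update. Moving the outside end by one step therefore leaves the stub unchanged.

**5: Restoring the signs.** Call an edge *wrong* if it has type F and w < 0, or type N and w > 0. An edge inside a root has kept its old value and types. So every wrong edge leaves a root in which it has the offending type.

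While a wrong edge exists, delete such a root X. This raises w by one on $F_X$ and lowers it by one on $N_X$. Because of the wrong edge, $w^+(E)$ rises by at most $|F_X|-1$. Hence τ does not increase. Dormant edges keep their values, so (I1) holds at the end.

Condition (I2) holds because all captured nodes had the same parity.

Consider an old blossom X that survives. Its descendants, its locations, and w on $E_X$ are unchanged. So are its extended stubs, by (4.1) and because nodes move by at most one step. Thus X remains critical, and it is absorbing exactly if it was before. With paragraph 4, this gives (I3). The children of new blossoms had non-optional centres, which gives (I4).

We have obtained a state with smaller τ. Theorem 4.1 is proved. ∎

## 5 Polynomial running time and hardness

### 5.1 Proof of Theorem 1.1

**Lemma 5.1.** *For fixed μ and c, one can decide in polynomial time whether a blossom of a state is absorbing, and find a witness if it is. For a = 0 the degree of the polynomial is an absolute constant.*

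*Proof.* Let X be small. The routing for an opening $e\in F_X$ has loss zero and at most c trails. So $\tau_X\le cK\Lambda$ by (4.2).

In a witness, at most c trails meet $F_X$. Each contributes at least −KM to the left side of (W3). Every other trail has two dormant ends and contributes a multiple of K. Delete those of them whose contribution is not positive. If more than c(Λ + M) of them remain, keep only that many. The result is still a witness.

It thus suffices to look for a witness with at most c(Λ + M + 1) trails. By (W2) and integrality, each has at most M edges of positive cost. Enumerate the end edges and the positive-cost edges of every trail, with their order and orientation. Conditions (W1)–(W3) depend only on these data. It remains to join a bounded number of node pairs by edge-disjoint paths of zero-cost edges inside X. This is done by Theorem 3.4.

If a = 0, only end edges are enumerated. The dormant edges at one terminal are parallel. Up to this symmetry, the number of cases is bounded in terms of μ and c. ∎

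Take c = ⌈2/ε⌉. Start with a constant location and no blossoms. This is a state with τ ≤ mKΛ. Apply Theorem 4.1 until it returns paths.

Since τ is a nonnegative integer, there are at most mKΛ descents, each creating at most |V| blossoms. We store one routing for each opening of each blossom. By Lemmas 3.3 and 5.1, the total time is as stated in Theorem 1.1.

We may assume val(μ; G, a) ≥ 1. Then 2m ≤ K val(μ; G, a)/c. By (4.4), the output has value at least

$$\frac\tau K\ge\frac{c-1}{c+1}\operatorname{val}(\mu;G,a)\ge(1-\varepsilon)\operatorname{val}(\mu;G,a).\qquad∎$$

### 5.2 Proof of Theorem 1.2

For a cross of μ, let θ > 0 be half the minimum of the values p(x) and the positive differences p(x) + p(y) − μ(x, y). By Lemma 3.2, take a 2-cross with pairs st and uv.

For some η > 0, it is NP-hard to distinguish satisfiable 3-CNF formulas from those in which every assignment violates at least an η-fraction of the clauses. This holds even when each variable occurs five times [2].

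Use the standard replacement of a clause x ∨ y ∨ z by three constraints on the triples

$$(\bar x,q_1,q_2),\qquad(q_2,y,q_3),\qquad(q_3,q_4,\bar z).$$

The $q_i$ are new variables, and each constraint requires exactly one true literal. The three constraints can be met exactly when the clause is true. Let n be the total number of constraints.

For a variable with r occurrences, create a cycle $x_1y_1x_2y_2\cdots x_{2r}y_{2r}$. Join $x_j$ to s for odd j, and to u for even j. For a constraint C, create two nodes. The node $C^+$ has one edge to t and two to v. The node $C^-$ has two edges to t and one to v. These cycles and nodes are the *gadgets*.

If the j-th occurrence of a variable is in C and is positive, add *wires* $y_{2j-1}C^+$ and $y_{2j}C^-$. If it is negative, exchange $C^+$ and $C^-$. Each of s, t, u, v has degree 3n. Other terminals are isolated. Put B = 3n(μ(s, t) + μ(u, v)).

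Given a satisfying assignment, route each $x_j$ to $y_j$ for a true variable, and to $y_{j-1}$ for a false one, with cyclic indices. The wire into $C^+$ carries a path from s exactly when its literal is true. The wire into $C^-$ does so exactly when it is false. All paths can therefore be completed to s–t and u–v paths, of total value B.

Conversely, take any solution. Let $\mathcal P'$ consist of its s–t and u–v paths with no terminal in the interior. Let g be the number of terminal edges not used by $\mathcal P'$. Give each edge at a terminal x the price p(x), so that the total price is B. A path outside $\mathcal P'$ with j terminal edges has value at most their price minus jθ. Hence the solution has value at most B − gθ.

Call a gadget *clean* if $\mathcal P'$ uses all its terminal edges. At most g gadgets are not clean.

In a clean cycle, each $x_j$ has degree three and lies on its own path, so no other path visits it. The path through $x_j$ must then leave by the wire at $y_j$ or $y_{j-1}$. These choices form one of the two perfect matchings of the cycle, and so define a truth value.

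If $C^+$ and the cycles of its three variables are clean, exactly one literal of C is true. Thus some assignment violates at most 5g constraints. In the negative case, 5g ≥ ηn/3, and the optimum is at most B − θηn/15. Since B/n is constant, the theorem follows. ∎

### 5.3 Proof of Theorem 1.4

Strong hardness of approximation is known for directed disjoint paths [3, 11]. Here the costs take over the role of directions, by confining all profitable paths to prescribed routes.

We reduce from Label Cover. An instance is a biregular bipartite graph with sides I and J, label sets Σ and Σ′, and a map $\pi_{uv}:\Sigma\to\Sigma'$ for each edge uv with u ∈ I. A labelling satisfies uv if $\pi_{uv}$ sends the label of u to that of v. For every η > 0, it is NP-hard to distinguish satisfiable instances from those in which at most an η-fraction of the edges can be satisfied. The degrees and label sets can be bounded in terms of η [2, 15].

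**A conflict graph.** Consider all triples (i, u, ℓ) with 1 ≤ i ≤ k, u ∈ I and ℓ ∈ Σ. Two triples (i, u, ℓ) and (j, u′, ℓ′) *conflict* if i ≠ j and $\pi_{uv}(\ell)\ne\pi_{u'v}(\ell')$ for some common neighbour v. We allow u = u′. A set of triples is *admissible* if it has no conflict and contains at most one triple for each (i, u).

A satisfiable instance has an admissible set of size k|I|. We claim that in the negative case every admissible set has size at most (1 + kη)|I|.

Let $f_i(v)$ be the fraction of neighbours u of v for which the set contains a triple (i, u, ·). If at most one $f_i(v)$ is positive, then $\sum_if_i(v)\le1$. Otherwise all selected triples at the neighbours of v project to one label, which we assign to v. For each i, the labels in the triples (i, ·, ·) then satisfy an $f_i(v)$-fraction of the edges at every such v. So the average of $\sum_if_i(v)$ over J is at most 1 + kη. Biregularity gives the claim.

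**The graph.** The conflict graph has bounded degree. Colour the triples with a bounded number of colours so that triples at distance at most two differ. For each i and each colour, fix a line of slope i in the plane. Choose these lines distinct, with no three concurrent, and with integral intersection points.

Each triple now has a line, and each conflict has the intersection point of its two lines. The conflicts of one triple have distinct points.

For each conflict create an edge of cost zero, and place both its ends at the point of the conflict. For each (i, u) create nodes $\alpha_{iu}$ and $\beta_{iu}$. The *route* of (i, u, ℓ) starts at $\alpha_{iu}$, traverses its conflict edges in order of increasing first coordinate, and ends at $\beta_{iu}$. Add the edges needed to connect these pieces, and say that they have *class* i.

**The costs.** Define

$$\varphi_i(x,y)=(k^2-i^2)x+2iy.$$

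Let D be an integer greater than twice every $|\varphi_i|$ at every intersection point. Put $\varphi_i(\alpha_{iu})=-D$ and $\varphi_i(\beta_{iu})=D$. For j ≠ i, put $\varphi_j=0$ at both these nodes. The cost of an edge of class j is the increase of $\varphi_j$ along it.

On a line of slope j, the function $\varphi_i$ grows at the positive rate $k^2+j^2-(i-j)^2$. Together with the choice of D, this gives:

(5.1) Across an edge of class j, the function $\varphi_i$ changes by at most the cost in absolute value, and by strictly less if i ≠ j.

Choose L so that Lp is integral and Lθ ≥ 2D + 2, where θ is defined for the k-cross as in Section 5.2. It depends only on μ and η. Add edges $s_i\alpha_{iu}$ of cost $Lp(s_i)-D-1$, and edges $\beta_{iu}t_i$ of cost $Lp(t_i)-D$.

The two end edges of a path between terminals x and y cost at least L(p(x) + p(y)) − 2D − 2. Any further terminal edge costs at least 3D + 3. So a path of positive value for Lμ joins a pair $s_i,t_i$ and meets no other terminal.

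The value of such a path is 2D + 1 minus the cost of its middle part, which runs from some $\alpha_{iu}$ to some $\beta_{iu'}$. By (5.1), this cost is at least 2D. Equality requires that the middle part use only conflict edges and forward edges of class i. Each conflict edge lies on at most one route of class i, so the middle part is then a route.

Thus the paths of positive value are exactly the routes with their two terminal edges, and each has value one. They are edge-disjoint exactly when their triples form an admissible set. The resulting gap is k/(1 + kη), which exceeds k − ε for small η. ∎

## 6 Concluding remarks

### 6.1 Tightness

Suppose μ is the pointwise maximum of k truncated tree metrics. Solve the k problems by [6] and keep the best solution. This is a k-approximation for every multiple of μ.

The k-commodity weight, equal to one on k disjoint pairs and zero elsewhere, is such a maximum. It has a k-cross with p = 1/2. So Theorem 1.4 is tight for it.

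Now let μ be a non-tree metric on four terminals. Its perfect matchings have weights $m_1>m_2\ge m_3$. By the triangle inequality, every triangle has weight at most $m_2+m_3$, and every pair has weight at most $m_2$. Theorem 3.1 and Lemma 3.2 therefore give a 2-cross. Lowering either pair of the heaviest matching by $m_1-m_2$ gives a truncated tree metric, by [6, Theorem 5.1]. The maximum of these two weights is μ, so the factor 2 is again tight.

### 6.2 Weights as part of the input

Theorem 1.1 needs a fixed μ and integral costs. In particular, Lemma 5.1 uses both to bound the number of trails in a witness. The recent min-sum disjoint paths algorithm of Zhao and Xiao [18] handles general costs on a bounded number of paths, but does not supply that bound. We leave open whether there is an approximation scheme when the subtree distance is given in binary as part of the input.

## References

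[1] J. Edmonds, Maximum matching and a polyhedron with 0,1-vertices, *J. Res. Nat. Bur. Standards* **69B** (1965), 125–130.

[2] U. Feige, A threshold of ln n for approximating set cover, *J. ACM* **45** (1998), 634–652.

[3] V. Guruswami, S. Khanna, R. Rajaraman, B. Shepherd, and M. Yannakakis, Near-optimal hardness results and approximation algorithms for edge-disjoint paths and related problems, *J. Comput. System Sci.* **67** (2003), 473–496.

[4] H. Hirai, Characterization of the distance between subtrees of a tree by the associated tight span, *Ann. Comb.* **10** (2006), 111–128.

[5] H. Hirai, Half-integrality of node-capacitated multiflows and tree-shaped facility locations on trees, *Math. Program.* **137** (2013), 503–530. (Treats the fractional multiflow problem for subtree distances.)

[6] H. Hirai and G. Pap, Tree metrics and edge-disjoint S-paths, *Math. Program.* **147** (2014), 81–123.

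[7] S. Iwata and Y. Kobayashi, A weighted linear matroid parity algorithm, *Proc. STOC 2017*.

[8] S. Iwata and Y. Yokoi, Finding maximum edge-disjoint paths between multiple terminals, arXiv:1909.07919.

[9] A. V. Karzanov, Multiflows and disjoint paths of minimum total cost, *Math. Program.* **78** (1997), 219–242.

[10] L. Lovász and M. D. Plummer, *Matching Theory*, North-Holland, 1986.

[11] B. Ma and L. Wang, On the inapproximability of disjoint paths and minimum Steiner forest with bandwidth constraints, *J. Comput. System Sci.* **60** (2000), 1–12.

[12] W. Mader, Über die Maximalzahl kantendisjunkter A-Wege, *Arch. Math.* **30** (1978), 325–336.

[13] G. Pap, A polynomial time algorithm for weighted node-disjoint S-paths, *Proc. 7th Hungarian-Japanese Symposium on Discrete Mathematics and Its Applications* (2011), 322–331.

[14] S. Rajagopalan, Two commodity flows, *Oper. Res. Lett.* **15** (1994), 151–156.

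[15] R. Raz, A parallel repetition theorem, *SIAM J. Comput.* **27** (1998), 763–803.

[16] N. Robertson and P. D. Seymour, Graph minors XIII: The disjoint paths problem, *J. Combin. Theory Ser. B* **63** (1995), 65–110.

[17] Y. Yamaguchi, Shortest disjoint S-paths via weighted linear matroid parity, *Proc. ISAAC 2016*.

[18] J. Zhao and M. Xiao, Algorithms for minimum-sum disjoint paths in undirected graphs, arXiv:2612.20867.
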